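# Local Epochs Along Reused Directions: Near-Optimal Communication for Byzantine-Resilient Zero-Order Federated Learning under Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Known dimension-free communication bounds for non-convex zero-order federated learning scale with the trace of the Hessian. We show that local epochs improve on this when they reuse the same random directions. We consider smooth losses that clients evaluate exactly. At every point, the Hessians of honest clients differ by at most $D$ and satisfy $\log\det(I+|\nabla^2f_i|/D)\le k$, where $k\ge1$. From an initial gap $\Delta$, our protocol finds an $\varepsilon$-stationary point with $\tilde O(k(1+\Delta D/\varepsilon^2))$ bits per client. The dimension and the sizes of the large eigenvalues enter only through logarithms, while local computation is polynomial in them. The guarantee holds for a Byzantine fraction bounded away from one half, and for every $\varepsilon$ above a constant multiple of the unavoidable heterogeneity floor. For $\varepsilon^2\le\Delta D$ and large dimension, the bound is minimax optimal up to logarithms. We also show that protocols which only report loss values and gradients can need exponentially more communication, and that polynomial dependence on $D$ is unavoidable even in polylogarithmic dimension.

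## 1. Introduction

In federated learning (FL), clients train a common model by exchanging messages with a federator (McMahan et al., 2017). For large models these messages are the bottleneck. One remedy is to move only along pseudorandom directions that every party can regenerate from a seed, so that each direction costs one scalar (Salimans et al., 2017; Qin et al., 2023). Another is to take many local steps between messages. We ask whether the two savings can be combined when some clients are malicious.

**Byzantine adversaries.** CyBeR-0 (Egger, Bakshi & Bitar, 2025) protects seed-based training by applying a robust aggregation rule directly to the transmitted scalars. It has two main forms of local training. The *unbiased* form draws new directions in each of $K$ local epochs. It has a convergence analysis, but its messages are $K$ times longer. The *biased* form reuses one set of directions, so its message length does not depend on $K$. Egger et al. observe in experiments that the biased form saves communication, and leave it without a guarantee.

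**Data heterogeneity.** Suppose that honest gradients have spread $\zeta$ and that $b$ of the $n$ clients are Byzantine. Then no method can guarantee a gradient norm below order $\sqrt{b/n}\,\zeta$ (Karimireddy et al., 2022). The value of local steps depends on a different quantity, the distance $D$ between the clients' Hessians. Drift-corrected methods need $O(\Delta D/\varepsilon^2)$ rounds, however large the smoothness constant $L$ is (Jiang et al., 2024; see also Shamir et al., 2014; Karimireddy et al., 2020). Similarity has also been exploited under attack (Ghosh et al., 2020). These methods send $d$-dimensional vectors.

**Zero-order optimization.** Analyses of zero-order (ZO) methods remove the dimension by assuming that the Hessian has small trace (Malladi et al., 2023; Yue et al., 2023; Li et al., 2025). Akiyama (2026) shows that $O(\Delta H/\varepsilon^2)$ directions suffice if the trace norm is at most $H$ at every point, even when the eigenvectors rotate; see also Peng et al. (2026). Such bounds charge every eigenvalue in full, so a few sharp directions can dominate the cost.

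**Our contribution.** We introduce ReDi-0, a robust ZO protocol whose local epochs reuse directions. Under Hessian similarity and exact local loss evaluation, it replaces the trace norm $\sum_m|\lambda_m|$ in the communication cost by

$$kD=\sup_{i,w}\ \sum_m D\log\Big(1+\frac{|\lambda_m(\nabla^2f_i(w))|}{D}\Big),$$

up to logarithmic factors. Eigenvalues below $D$ are charged in full and larger ones only logarithmically.

- **Communication bound** (Theorem 4.5). ReDi-0 uses $\tilde O(1+\Delta D/\varepsilon^2)$ global epochs of $\tilde O(k)$ scalars each. This holds for $b/n$ bounded away from $1/2$ and $\varepsilon$ at least a constant times $\sqrt{b/n}\,\zeta$. The losses may be non-convex and their Hessians may rotate.
- **Minimax optimality** (Theorem 4.6). In large dimension, merely describing a solution can take order $k\Delta D/\varepsilon^2$ bits.
- **Local computation and similarity are both needed** (Theorem 4.7). On some losses shared by all clients, ReDi-0 sends $O(\log(dL))$ scalars, while every protocol that only reports values and gradients needs $\Omega(L^{1/6})$. With two dissimilar clients, every protocol needs polynomially many bits in $\Delta D/\varepsilon^2$, even in polylogarithmic dimension.

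ReDi-0 adds drift correction and a vetting step to the reuse of directions. We do not analyze the biased form of CyBeR-0 verbatim, and we report no experiments.

## 2. System Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. For symmetric $A$, let $|A|=(A^2)^{1/2}$. The centered ball of radius $a$ in $\mathbb R^\nu$ is $\mathbb B_a$. Logarithms are natural, and $C,C_0,C_1$ are universal constants.

**Learning objective.** Client $i$ can evaluate its loss $f_i:\mathbb R^d\to\mathbb R$ exactly, for example by a pass over its dataset. The honest clients form a fixed, unknown set $\mathcal H$ of size $n-b$, with $b<n/2$. Let $F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i$. All parties know a point $w_0$ with $F(w_0)-\inf F\le\Delta$. The goal is an *$\varepsilon$-stationary point*, meaning $\|\nabla F(\hat w)\|\le\varepsilon$. We abbreviate

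$$\operatorname{rms}(v_i)=\Big(\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|v_i\|^2\Big)^{1/2}.$$

**Adversarial model.** Byzantine clients collude and have unlimited computation. They know all losses, all honest messages including those of the current step, and all randomness drawn so far. They do not know randomness that has not yet been drawn. The federator therefore announces two fresh seeds per global epoch, whose output we treat as ideal public randomness.

**Zero-order gradient estimate.** A *direction matrix* $Z\in\mathbb R^{d\times\nu}$ has independent $\mathcal N(0,1/\nu)$ entries. The *sketch* of $f$ at $w$ is $Z^\top\nabla f(w)$. Its entry for a column $z$ is estimated by $(f(w+\mu z)-f(w-\mu z))/(2\mu)$. If $\nabla f$ is $L$-Lipschitz, the error is at most $L\mu\|z\|^2/2$. A small enough $\mu$ thus meets any prescribed tolerance.

**Robust aggregation.** We use the notion of Allouah et al. (2023).

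**Definition 2.1.** A rule $R$ is *$(b,\kappa)$-robust* if $\|R(v_1,\dots,v_n)-\bar v\|\le\sqrt\kappa\operatorname{rms}(v_i-\bar v)$ for all inputs and all sets $\mathcal H$ of size $n-b$. Here $\bar v$ is the mean over $\mathcal H$.

Put $\bar\kappa=1+\sqrt\kappa$. If each honest report is within $\eta$ of a nominal vector $v_i$, the triangle inequality gives

$$\|R(\text{reports})-\bar v\|\le\sqrt\kappa\operatorname{rms}(v_i-\bar v)+\bar\kappa\eta. \tag{1}$$

## 3. Overview of ReDi-0

### 3.1 Description of ReDi-0

In each global epoch, one random client runs local epochs inside the span of $Z$. All clients then test its proposal. With $D,L,L_2$ from Section 4 and $C_0,C_1$ from the appendix, set

$$\alpha=\frac{\varepsilon}{4C_1+16},\qquad \rho=\frac{\alpha}{C_0\bar\kappa D},\qquad \Lambda=\frac{64\alpha}{\rho},\qquad U=\alpha\rho .$$

These are the working accuracy, the search radius, the proximal weight and the unit of progress. Given $Z$, put $\bar z=1+\|Z\|_F$ and

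$$r=\min\Big\{\frac\rho{64},\ \frac{\Lambda}{L_2\bar z^3},\ \frac{\alpha}{L\bar z^2}\Big\},\qquad \tau=\Lambda r,\qquad \gamma=\frac{\tau}{4(\Lambda+L\bar z^2)} .$$

> **Algorithm 1: ReDi-0.** Start from $w=w_0$ and repeat for at most $T$ global epochs.
>
> 1. **Sketch.** Draw a public direction matrix $Z$. Client $i$ sends $s_i\approx Z^\top\nabla f_i(w)$.
> 2. **Aggregate.** The federator sends $\hat g\approx R(s_1,\dots,s_n)$ to a uniformly random client $j$, the *leader*.
> 3. **Local epochs.** The leader draws $\theta$ uniformly from $\mathbb B_\alpha$ and defines
> $$\phi(c)=f_j(w+Zc)-f_j(w)+\langle\hat g-s_j+\theta,c\rangle+\tfrac\Lambda2\|c\|^2 .$$
> Starting from $c=0$, it repeats the following. Estimate $q\approx\nabla\phi(c)$ by two-point differences along the same $Z$. Stop if $\|c\|\ge\rho$ or $\|q\|\le\tau/2$. Otherwise set $c\leftarrow c-\gamma q/\|q\|$.
> 4. **Propose.** The leader sends $\tilde c\approx c$. If $\|\tilde c\|>3\rho$, the epoch ends. Otherwise the federator broadcasts $\tilde c$, which defines $w'=w+Z\tilde c$.
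> 5. **Vet.** Draw a new direction matrix $Z'$. Client $i$ sends $\ell_i\approx f_i(w')-f_i(w)$ and $s_i'\approx Z'^\top\nabla f_i(w')$. Let $\hat\ell$ and $\hat g'$ be their aggregates under $R$.
> 6. **Decide.** If $\|\hat g'\|\le(2C_1+5)\alpha$ and $\hat\ell\le16U$, output $w'$ and stop. Otherwise, if $\hat\ell\le-9U$, accept the proposal and set $w\leftarrow w'$. The decision is broadcast.

The sign $\approx$ allows for finite differences and rounding. The tolerance is $\alpha/\bar\kappa$ for $s_i,s_i',\hat g$. It is $U/\bar\kappa$ for $\ell_i$, $\tau/4$ for $q$, and $\beta/\bar z$ for $\tilde c$, where

$$\beta=\min\Big\{\frac\alpha L,\ \frac{U}{\alpha+\sqrt{2L(\Delta+7U)}}\Big\}.$$

### 3.2 Choice of robust aggregation rule

Any rule that is $(b,\kappa)$-robust in dimensions $1$ and $\nu$ can be used. The coordinate-wise trimmed mean has $\kappa=\frac{6b}{n-2b}\big(1+\frac b{n-2b}\big)$ (Allouah et al., 2023). This is $O(b/n)$ when $b/n$ is bounded away from $1/2$. For $b=0$, the mean has $\kappa=0$.

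### 3.3 Innovations in ReDi-0

- **Drift correction inside the subspace.** The linear term of $\phi$ is the correction of DANE (Shamir et al., 2014). Because the directions are reused, its $\nu$ projections serve all local epochs.
- **A random tilt.** The vector $\theta$ is an objective perturbation in the sense of Chaudhuri et al. (2011). Here it keeps the leader from stopping at a point whose gradient is large but nearly invisible to $Z$.
- **Vetting in place of model averaging.** Local runs may end in different sharp valleys, so their aggregate can have a high loss. We test a single proposal by its loss, as in Zeno (Xie et al., 2019), but without data at the federator. With high probability, even a Byzantine proposal is accepted only if it lowers $F$.

## 4. Convergence Analysis

**Challenges and novelty.** The Johnson–Lindenstrauss lemma applies to vectors that are independent of $Z$. The leader's final point depends on $Z$, and is chosen precisely so that a sketched gradient nearly vanishes. A union bound over a net does not help, since a fine net costs a factor of at least $L/D$ in each of the $\nu$ coordinates. We instead weight each point by a Hessian determinant, as in the Kac–Rice formula (Adler & Taylor, 2007) and the quantitative Sard theorem (Yomdin, 1983). Only the directions that are sharp at that point are then charged.

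Training in random subspaces has been studied empirically and through Gaussian widths (Li et al., 2018; Larsen et al., 2022). Analyses such as that of Cartis & Roberts (2023) use the gradient at the point where the subspace is drawn. Lemma A.4 controls the gradient at the point where the search ends.

The following assumptions are required for all $i,i'\in\mathcal H$ and all $w\in\mathbb R^d$.

**Assumption 4.1** (Smoothness). $\|\nabla^2f_i(w)\|\le L$, and $\nabla^2f_i$ is $L_2$-Lipschitz in operator norm.

**Assumption 4.2** (Gradient divergence). $\operatorname{rms}(\nabla f_i(w)-\nabla F(w))\le\zeta$.

**Assumption 4.3** (Hessian similarity). $\|\nabla^2f_i(w)-\nabla^2f_{i'}(w)\|\le D$, where $D>0$.

**Assumption 4.4** (Effective dimension at level $D$). $\log\det(I+|\nabla^2f_i(w)|/D)\le k$, where $k\ge1$.

Assumption 4.3 takes the place of the pseudo-Lipschitz condition used by Egger et al. Any upper bound $D$ may be chosen, and Assumption 4.4 then defines $k$.

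**Theorem 4.5** (Non-convex landscapes). *Suppose that Assumptions 4.1–4.4 hold and that $R$ is $(b,\kappa)$-robust. Let $0<p<1$, and let $\varepsilon>0$ satisfy $\varepsilon\ge C\sqrt\kappa\,\zeta$. Set*

$$T=\Big\lceil C\Big(\frac{\bar\kappa\Delta D}{\varepsilon^2}+\log\frac2p\Big)\Big\rceil,\qquad \nu=\Big\lceil C\Big(k+\log\frac{2dT}p\Big)\Big\rceil .$$

*Against any adversary of Section 2, the following hold with probability at least $1-p$.*

1. *ReDi-0 outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$ and $F(\hat w)\le F(w_0)+\varepsilon^2/D$.*
2. *Apart from the seeds, each client sends and receives $O(\nu T)$ scalars. Each scalar needs $O(\log P)$ bits, where $P=d+n+\nu+\kappa+L/D+L\Delta/\varepsilon^2+\zeta/\varepsilon$.*
3. *An honest leader runs a number of local epochs that is polynomial in $d$, $\bar\kappa$, $L/D$, $L_2\varepsilon/D^2$ and $\Delta D/\varepsilon^2$.*

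The constant $L_2$ affects only local computation. Since $\log(1+x)\le x$, a trace norm bound $H$ allows $k=\max\{1,H/D\}$. The gain appears when the spectrum is uneven. The table gives the number of scalars in units of $\Delta/\varepsilon^2$, up to logarithms, for $\varepsilon^2/\Delta\le D\le L$ and $\kappa=O(1)$.

| Hessian spectrum at every point | Trace norm bound | Full vectors with similarity | ReDi-0 |
|---|---|---|---|
| $m$ eigenvalues up to $L$, the rest of trace norm $H_0$ | $mL+H_0$ | $dD$ | $mD+H_0$ |
| $m$-th eigenvalue up to $Lm^{-a}$ in magnitude, fixed $a>1$ | $L$ | $dD$ | $L^{1/a}D^{1-1/a}$ |

The next result holds even if the federator is given all the losses.

**Theorem 4.6** (Minimax optimality). *Let $m=\min\{d,\lfloor k\Delta D/(8\varepsilon^2)\rfloor\}\ge1$. There is a family of losses, common to all clients, with gap at most $\Delta$, that satisfies Assumptions 4.1–4.4 with $L=8\varepsilon^2/\Delta$, $\zeta=0$ and some finite $L_2$. Consider a protocol whose output is determined by public randomness and a string of $B$ bits. If its output is $\varepsilon$-stationary with probability at least $1/2$ on every member of the family, then $B\ge m/6-1$.*

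The output of ReDi-0 is determined by the seeds and the broadcasts. So for $\kappa=O(1)$, $\varepsilon^2\le\Delta D$ and $d\ge k\Delta D/\varepsilon^2$, Theorem 4.5 is optimal over its class up to logarithms. The hard family has a flat spectrum. Our last result concerns spectra with only a few non-zero eigenvalues.

In a *query protocol*, the federator adaptively names points, possibly at random, and clients return their values and full gradients there. For identical clients with exact losses, this covers the unbiased form of CyBeR-0 for every $K$. Indeed, each of its scalars is computed from two points that are determined by the seed and the earlier scalars.

**Theorem 4.7** (Local computation and similarity are both needed). *Let $b=0$, and require success probability $2/3$.*

*(a) For all large $L$ and all $d\ge2$, there is a family of losses common to all clients, with $\Delta=3$ and Hessians of rank at most $2$ and norm at most $L$. On this family, every query protocol needs $\Omega(L^{1/6})$ queries to find a $\frac15$-stationary point, while ReDi-0 needs $O(\log(dL))$ scalars per client.*

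*(b) There is a constant $c_0>0$ such that, for arbitrarily large $Q$, the following holds. There is a family of two-client instances satisfying Assumptions 4.1–4.4, with $\Delta D/\varepsilon^2=Q$ and $k\le d=O(\log^2Q)$. On this family, every protocol that finds an $\varepsilon$-stationary point exchanges at least $Q^{c_0}$ bits in the worst case, whatever its local computation.*

## 5. Conclusion

When honest Hessians are similar, local epochs along reused directions remove the cost of sharp curvature from communication, up to logarithms. Byzantine resilience is kept at the optimal order of error.

Our constants are large and unoptimized, local losses are evaluated exactly, and our bound on local work is polynomial in $d$. Theorem 4.7(b) gives a polynomial lower bound in $D$, not a linear one. We leave open whether $k\Delta D/\varepsilon^2$ is tight for each individual spectrum.

## A. Proofs

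### A.1 Proof of Theorem 4.5

*Sketch of proof.* Lemma A.3 shows that the differences between honest losses are almost linear on the whole search ball. This makes both the leader's objective and the vetting step accurate. An honest leader who leaves $\mathbb B_\rho$ therefore lowers $F$. If it stops inside, Lemma A.4 shows that the full gradient is small.

Fix a global epoch, and condition on the earlier epochs and on the leader $j$. Then $w$ is fixed and $Z$ is still a direction matrix. For honest $i$, define $\psi_i=f_i-F$ and

$$V_i(u)=\nabla\psi_i(w+u)-\nabla\psi_i(w),\qquad E_i(c)=\psi_i(w+Zc)-\psi_i(w)-\langle\nabla\psi_i(w),Zc\rangle .$$

For $C$ large, $\nu\ge\max\{3k,\,2k+\log(6d)\}$. We use the inequality $\det(I+|A+A'|)\le\det(I+|A|)\det(I+|A'|)$ (Seiler & Simon, 1975). It gives $\log\det(I+|\nabla^2f_i-\nabla^2f_{i'}|/D)\le2k$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, Assumption 4.3 yields $\|\nabla^2f_i-\nabla^2f_{i'}\|_*\le3kD$. Averaging over $i'$, we have at every point

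$$\|\nabla^2\psi_i\|\le D,\qquad\|\nabla^2\psi_i\|_*\le\nu D. \tag{2}$$

If the leader is honest, put $G(u)=f_j(u)-\langle\nabla\psi_j(w),u\rangle$ and $\mathbf e=\hat g-s_j+Z^\top\nabla\psi_j(w)$. Then $\nabla G(w+u)=\nabla F(w+u)+V_j(u)$, and

$$\phi(c)=F(w+Zc)-F(w)+E_j(c)+\langle\mathbf e+\theta,c\rangle+\tfrac\Lambda2\|c\|^2, \tag{3}$$

$$\nabla\phi(c)=\Gamma(c)+\mathbf e+\theta,\qquad\Gamma(c):=Z^\top\nabla G(w+Zc)+\Lambda c. \tag{4}$$

The tilt $\theta$ is independent of $(Z,\mathbf e)$.

**Lemma A.1.** *For fixed vectors $v_i$ and $v$, each of the following fails with probability at most $e^{-\nu/4}$:*

$$\operatorname{rms}(Z^\top v_i)\le2\operatorname{rms}(v_i),\qquad\|Z^\top v\|\le2\|v\|,\qquad\|Z^\top v\|\ge\tfrac12\|v\|,\qquad\|Z\|_F\le2\sqrt d .$$

**Lemma A.2.** *Let $g\sim\mathcal N(0,I_d)$ and $s,t>0$. Then $\|V_i(sg)\|\le sD(3\sqrt\nu+\sqrt{2t})$ with probability at least $1-e^{-t}$. With probability at least $1-3e^{-t}$, this bound holds together with $|\langle g,V_i(sg)\rangle|\le7sD(\nu+t)$.*

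**Lemma A.3.** *Let $M_i=\sup_{c\in\mathbb B_{3\rho}}|E_i(c)|$. There is a universal $C_0\ge1$ such that $\operatorname{rms}(M_i)\le C_0D\rho^2$ with probability at least $1-e^{-\nu}$. The same holds for each single $M_i$.*

**Lemma A.4** (Reused directions still detect the gradient). *There is a universal $C_1$ such that, for an honest leader, the following holds with probability at least $1-e^{-\nu}$. If $\|\mathbf e\|\le5\alpha$, then every $c\in\mathbb B_\rho$ with $\|\nabla\phi(c)\|\le\tau$ satisfies $\|\nabla F(w+Zc)\|\le C_1\alpha$.*

**Proof of Theorem 4.5.** Take $C\ge4C_1+16$, so that $\sqrt\kappa\zeta\le\alpha$. In each epoch we require the following events:

- from Lemma A.1 for $Z$, the bounds on $\|Z\|_F$ and on the vectors $\nabla\psi_i(w)$;
- from Lemma A.1 for $Z'$, the bounds on $\|Z'\|_F$ and on the vectors $\nabla\psi_i(w')$, and both bounds on $\nabla F(w')$;
- the bound on $\operatorname{rms}(M_i)$ and, if $j$ is honest, the bound on $M_j$ and the event of Lemma A.4.

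Lemma A.1 applies to $Z'$ because $Z'$ is drawn after $w'$ is fixed. All these events hold in all epochs except with probability $9Te^{-\nu/4}\le p/2$. Assume that they do.

*Accuracy of the aggregates.* By (1), and allowing for the rounding of $\hat g$,

$$\|\hat g-Z^\top\nabla F(w)\|\le4\alpha,\qquad\|\hat g'-Z'^\top\nabla F(w')\|\le3\alpha. \tag{5}$$

Hence $\|\mathbf e\|\le5\alpha$ for an honest leader. For any proposal $\tilde c\in\mathbb B_{3\rho}$, the nominal value of $\ell_i$ differs from $F(w')-F(w)$ by $\langle Z^\top\nabla\psi_i(w),\tilde c\rangle+E_i(\tilde c)$. Since $\bar\kappa C_0D\rho^2=U$, (1) gives

$$|\hat\ell-(F(w')-F(w))|\le\sqrt\kappa\,(6\zeta\rho+C_0D\rho^2)+U\le8U. \tag{6}$$

*Arbitrary leaders.* By (6), each accepted proposal lowers $F$ by at least $U$. So $F(w)\le F(w_0)$ throughout, and at most $\Delta/U$ proposals are accepted. By (5) and (6), any output satisfies

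$$\|\nabla F(w')\|\le2(2C_1+8)\alpha=\varepsilon,\qquad F(w')\le F(w_0)+24U\le F(w_0)+\varepsilon^2/D .$$

*Honest leaders.* The gradient of $\phi$ is $L'$-Lipschitz with $L'=\Lambda+L\bar z^2$. When $\|q\|>\tau/2$, we have $\langle\nabla\phi,q\rangle/\|q\|\ge\tau/4$. Each local step thus lowers $\phi$ by at least $\gamma\tau/4-L'\gamma^2/2=\tau^2/(32L')$.

As $\gamma\le\rho$, the iterates stay in $\mathbb B_{2\rho}$, where (3) gives $\phi\ge-\Delta-13U$. There are therefore at most $32L'(\Delta+13U)/\tau^2$ local steps. This proves item 3.

The final $c$ has $\phi(c)\le0$, so by (3),

$$F(w+Zc)-F(w)\le U+6\alpha\|c\|-\tfrac\Lambda2\|c\|^2\le\begin{cases}-19U&\text{if }\rho\le\|c\|\le2\rho,\\ 7U&\text{if }\|c\|<\rho.\end{cases}$$

In both cases, smoothness gives $\|\nabla F(w+Zc)\|\le\sqrt{2L(\Delta+7U)}$. Rounding $c$ moves the model by at most $\beta$. It therefore changes $F$ by at most $U$ and $\nabla F$ by at most $\alpha$.

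In the first case, (6) gives $\hat\ell\le-10U$, so the protocol stops or accepts. In the second case, $\hat\ell\le16U$ and $\|\nabla\phi(c)\|\le\tau$. Lemma A.4 then gives $\|\nabla F(w')\|\le(C_1+1)\alpha$. By (5), $\|\hat g'\|\le(2C_1+5)\alpha$, so the protocol stops.

It follows that $\lfloor\Delta/U\rfloor+1$ honest leaders suffice, where $\Delta/U=C_0\bar\kappa\Delta D/\alpha^2$. Leaders are independently honest with probability above $1/2$. By Hoeffding's inequality, at least $T/4$ of $T$ leaders are honest, except with probability $e^{-T/8}\le p/2$. For $C$ large, this proves item 1.

*Bits.* In each epoch a client sends at most $3\nu+1$ scalars and receives at most $2\nu+1$. For honest $i$,

$$\|\nabla f_i(w)\|\le\sqrt{2L\Delta}+\sqrt n\,\zeta,\qquad\|w'-w\|\le6\rho\sqrt d,\qquad L\rho/\alpha\le L/D .$$

With (5) and the bounds on $\|Z\|_F$ and $\|Z'\|_F$, this shows that the ratio of every honest message to its tolerance is at most $P^{O(1)}$. A fixed-point code with $O(\log P)$ bits per scalar therefore meets all tolerances without overflow. This proves item 2. ∎

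We now prove the lemmas.

**Proof of Lemma A.1.** For a unit vector $v$, the variable $X=\nu\|Z^\top v\|^2$ is $\chi^2_\nu$, and $\mathbb Ee^{X/4}=2^{\nu/2}$. By Jensen's inequality, the same upper bound holds for any convex combination of such variables. Such a combination exceeds $4\nu$ with probability at most $2^{\nu/2}e^{-\nu}$, which gives the three upper bounds. The lower bound follows from the Chernoff estimate

$$\Pr(\chi_m^2\le am)\le(ae^{1-a})^{m/2},\qquad0<a<1. \tag{7}$$

∎

**Proof of Lemma A.2.** Write $\psi=\psi_i$ and $V=V_i(sg)$. Let $h(u)=\mathbb E\psi(u+sg)-\psi(u)$. Gaussian integration by parts gives

$$h(u)=\int_0^s\sigma\,\mathbb E\operatorname{tr}\nabla^2\psi(u+\sigma g)\,d\sigma ,$$

so $|h|\le s^2\nu D/2$ by (2). The gradient of $h$ is $2D$-Lipschitz. Hence

$$\|\mathbb EV\|^2=\|\nabla h(w)\|^2\le4D\,(h(w)-\inf h)\le4s^2\nu D^2 .$$

The Gaussian Poincaré inequality and (2) give $\mathbb E\|V-\mathbb EV\|^2\le s^2\sup\|\nabla^2\psi\|_F^2\le s^2\nu D^2$. Thus $\mathbb E\|V\|\le3sD\sqrt\nu$. Since $\|V\|$ is $sD$-Lipschitz in $g$, Gaussian concentration proves the first claim.

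For the second claim we use a Gaussian change of variables (cf. Üstünel & Zakai, 2000). Let $W(g)=\pm V/(2sD)$. Its Jacobian $W'$ is symmetric, with $\|W'\|\le1/2$ and $\|W'\|_*\le\nu/2$. So $g\mapsto g+W(g)$ is a diffeomorphism, and $\det(I+W')\ge e^{-2\|W'\|_*}\ge e^{-\nu}$. Changing variables in the Gaussian integral gives

$$1=\mathbb E\Big[\det(I+W')\,e^{-\langle g,W\rangle-\|W\|^2/2}\Big]\ge e^{-\nu}\,\mathbb E\,e^{-\langle g,W\rangle-\|W\|^2/2}.$$

By Markov's inequality for both signs, $|\langle g,W\rangle|\le\|W\|^2/2+\nu+t$ except with probability $2e^{-t}$. On the event of the first claim, $\|W\|^2/2\le\frac94\nu+\frac t2$. Multiplying by $2sD$ finishes the proof. ∎

**Proof of Lemma A.3.** Fix $c\ne0$. Write $Zc=sg$, with $s=\|c\|/\sqrt\nu$ and $g$ standard Gaussian. We have $\nabla E_i(c)=Z^\top V_i(sg)$. Its component along $c$ is $\langle g,V_i(sg)\rangle/\sqrt\nu$. Given $g$, its orthogonal component is distributed as $\|V_i(sg)\|\,y$ with $y\sim\mathcal N(0,I_{\nu-1}/\nu)$. Also $\|y\|\le1+\sqrt{2t/\nu}$ except with probability $e^{-t}$. Lemma A.2 now gives

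$$\Pr\big(\|\nabla E_i(c)\|>13D\|c\|(1+t/\nu)\big)\le4e^{-t}\qquad\text{for all }t>0 .$$

Integrating this tail yields $(\mathbb E\|\nabla E_i(c)\|^{2\nu})^{1/(2\nu)}\le C'D\|c\|$ for a universal $C'$.

We pass to the supremum by Morrey's argument. Let $X^{2\nu}$ be the average of $\|\nabla E_i\|^{2\nu}$ over $\mathbb B_{3\rho}$. Fix $c\in\mathbb B_{3\rho}$, and let $c'$ be uniform in this ball. For $0<t\le1$, the point $c+t(c'-c)$ is uniform on a subset of relative volume $t^\nu$. By Hölder's inequality, the mean of $\|\nabla E_i\|$ on that subset is at most $t^{-1/2}X$. Hence

$$|E_i(c)-\mathbb E_{c'}E_i(c')|\le6\rho\int_0^1t^{-1/2}X\,dt=12\rho X .$$

Since $E_i(0)=0$, we get $M_i\le24\rho X$. Therefore $(\mathbb EM_i^{2\nu})^{1/(2\nu)}\le72C'D\rho^2$. By convexity, $\operatorname{rms}(M_i)$ obeys the same moment bound. Markov's inequality gives the lemma with $C_0=\max\{1,72eC'\}$. ∎

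**Proof of Lemma A.4.** Write $H(c)=\nabla^2f_j(w+Zc)$ and $B(c)=|H(c)|/\Lambda$. As $\Lambda\ge D$, we have $\det(I+B(c))\le e^k$, and so $\|B(c)\|\le e^k$. Define

$$S_0=\{c\in\mathbb B_\rho:\ \|\nabla F(w+Zc)\|\ge C_1\alpha,\ \ \|Z^\top\nabla G(w+Zc)\|\le71\alpha\},$$

$$S_1=\{c\in\mathbb B_{2\rho}:\ \|\nabla F(w+Zc)\|\ge(C_1-1)\alpha,\ \ \|Z^\top\nabla G(w+Zc)\|\le72\alpha\}.$$

By the choice of $r$, the $r$-neighborhood of $S_0$ lies in $S_1$. Suppose that $\|\mathbf e\|\le5\alpha$ and that some $c$ violates the conclusion. Since $\tau\le\alpha$ and $\Lambda\rho=64\alpha$, (4) shows that $c\in S_0$ and that

$$-\theta-\mathbf e\in\Theta:=\Gamma(S_0)+\mathbb B_\tau .$$

The set $\Theta$ depends only on $Z$. The failure probability is therefore at most $\mathbb E\operatorname{vol}(\Theta)/\operatorname{vol}(\mathbb B_\alpha)$.

*Step 1: the volume of $\Theta$.* The Jacobian of $\Gamma$ is $J(c)=Z^\top H(c)Z+\Lambda I$, which is $(\Lambda/r)$-Lipschitz. Take a maximal $r$-separated subset $\{c_m\}$ of $S_0$. The balls $c_m+\mathbb B_r$ cover $S_0$. The balls $c_m+\mathbb B_{r/2}$ lie in $S_1$ and have disjoint interiors. For every $c\in c_m+\mathbb B_{r/2}$,

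$$\Gamma(c_m+\mathbb B_r)+\mathbb B_\tau\ \subseteq\ \Gamma(c_m)+J(c)\mathbb B_r+3\Lambda\mathbb B_r\ \subseteq\ \Gamma(c_m)+\sqrt2\,\big(J(c)^2+9\Lambda^2I\big)^{1/2}\mathbb B_r .$$

The first inclusion uses $\tau=\Lambda r$ and a linearization error of at most $\frac32\Lambda r$. The second follows by comparing support functions.

Let $A=Z^\top H(c)Z/\Lambda$. Then $-Z^\top BZ\preceq A\preceq Z^\top BZ$. So each principal minor of $A$ is bounded in absolute value by the corresponding minor of $Z^\top BZ$. Expanding in principal minors, with $\mathrm i^2=-1$,

$$\det(J^2+9\Lambda^2I)^{1/2}=\Lambda^\nu\,|\det((1+3\mathrm i)I+A)|\le(\sqrt{10}\,\Lambda)^\nu\det(I+Z^\top BZ).$$

Average the resulting volume bound over $c\in c_m+\mathbb B_{r/2}$, and sum over $m$. As $2\sqrt{20}<9$,

$$\operatorname{vol}(\Theta)\le(9\Lambda)^\nu\int_{S_1}\det(I+Z^\top B(c)Z)\,dc .$$

Since $9\Lambda\cdot2\rho/\alpha=1152$, the failure probability is at most

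$$1152^\nu\sup_{0<\|c\|\le2\rho}\mathbb E\big[\mathbf 1\{c\in S_1\}\det(I+Z^\top B(c)Z)\big]. \tag{8}$$

*Step 2: a Gaussian determinant.* Let $Y\in\mathbb R^{d\times(\nu-1)}$ have independent $\mathcal N(0,1/\nu)$ entries. Fix $B\succeq0$, a unit vector $v$ and $0<t<1/3$. We claim that

$$\mathbb E\det(I+Y^\top BY)\le\det(I+B), \tag{9}$$

$$\mathbb E\big[\mathbf 1\{\|Y^\top v\|\le t\}\det(I+Y^\top BY)\big]\le(3t)^{\nu-1}\det(I+B). \tag{10}$$

By Cauchy–Binet, $\det(I+Y^\top BY)$ is the sum of the squares of all minors of $B^{1/2}Y$, including the empty one. Diagonalizing $B$, its expectation equals $\sum_m e_m(B)\binom{\nu-1}m m!\,\nu^{-m}$. Here $e_m(B)$ is the $m$-th elementary symmetric polynomial of the eigenvalues. Each coefficient is at most $1$, which proves (9).

For (10), write $Y=vy^\top+Y_\perp$, where $y=Y^\top v$ is independent of $Y_\perp$. Every minor is affine in $y$, because $y$ enters through a rank-one term. So the conditional expectation of the determinant given $y$ is a non-negative polynomial of degree at most two. It is invariant under orthogonal maps of $y$. It thus equals $a_0+a_1\|y\|^2$ with $a_1\ge0$, and has non-positive covariance with $\mathbf 1\{\|y\|\le t\}$. Finally, (7) gives $\Pr(\|y\|\le t)\le(2et^2)^{(\nu-1)/2}\le(3t)^{\nu-1}$. This proves (10).

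*Step 3: a fixed point $c$.* Rotate $\mathbb R^\nu$ so that $c$ lies on the positive first axis, and write $Z=(z,Y)$. The point $w+Zc$ depends only on $z$. By Fischer's determinant inequality,

$$\det(I+Z^\top BZ)\le e^k(1+\|z\|^2)\det(I+Y^\top BY).$$

Note that $\mathbb E(1+\|z\|^2)^2\le9d^2$. Let $\mathcal A$ be the event $\|V_j(Zc)\|>(C_1-1)\alpha/2$, which also depends only on $z$. As $D\|c\|\le2\alpha$, Lemma A.2 gives $\Pr(\mathcal A)\le e^{-\nu(C_1-13)^2/32}$ for $C_1>13$.

If $\mathcal A$ fails and $c\in S_1$, then $\|\nabla G(w+Zc)\|\ge(C_1-1)\alpha/2$. The direction $v$ of this gradient depends only on $z$ and satisfies $\|Y^\top v\|\le144/(C_1-1)$.

Now condition on $z$. Apply (9) on $\mathcal A$, followed by Cauchy–Schwarz, and apply (10) off $\mathcal A$. The expectation in (8) is at most

$$3d\,e^{2k}\Big[e^{-\nu(C_1-13)^2/64}+\Big(\frac{432}{C_1-1}\Big)^{\nu-1}\Big].$$

Since $\nu-1\ge\nu/2$, a large universal $C_1$ makes each term in brackets at most $(1152e^2)^{-\nu}$. Then (8) is at most $6d\,e^{2k-2\nu}\le e^{-\nu}$. ∎

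### A.2 Proof of Theorem 4.6

Let $\omega=4\varepsilon\sqrt m/\Delta$, and draw $\vartheta_1,\dots,\vartheta_m$ independently and uniformly from $[0,2\pi]$. Give every client the loss

$$F(w)=\frac{\Delta}{2m}\sum_{l=1}^m\sin(\omega w_l+\vartheta_l).$$

Its range has length $\Delta$. Its Hessian is Lipschitz and has at most $m$ non-zero eigenvalues, each of magnitude at most $8\varepsilon^2/\Delta$. Hence $\log\det(I+|\nabla^2F|/D)\le8m\varepsilon^2/(\Delta D)\le k$.

A point $w$ is $\varepsilon$-stationary exactly when $\sum_l\cos^2(\omega w_l+\vartheta_l)\le m/4$. For fixed $w$, Hoeffding's inequality bounds the probability of this by $e^{-m/8}$. Given the public randomness, the protocol has at most $2^B$ possible outputs, and this list does not depend on $\vartheta$. So $2^Be^{-m/8}\ge1/2$, which gives $B\ge m/6-1$. ∎

### A.3 Proof of Theorem 4.7

We hide the stationary points at the end of a random valley, following Vavasis (1993) and Bubeck & Mikulincer (2020). Part (b) is a smooth counterpart of the local search lower bound of Babichenko et al. (2019). Notation in this subsection is local.

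Let $N$ be large and even, $h=N^{-3}$ and $M=N^2/2$. Put $y_0=0$, and draw *waypoints* $y_1,\dots,y_N$ independently and uniformly from $\{0,h,\dots,(M-1)h\}$. Fix a smooth $S:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has $0\le S'\le2$. Define a path by $\pi(t)=0$ for $t\le1$, $\pi(t)=y_N$ for $t\ge2$, and

$$\pi\big(1+(l-1+s)/N\big)=y_{l-1}+(y_l-y_{l-1})S(s),\qquad s\in[0,1],\quad 1\le l\le N .$$

Then $|\pi'|\le1$. The *tube* is the set $\{(t,y):|y-\pi(t)|<h\}$.

Let $\chi(x)=\exp(1-1/(1-x^2))$ for $|x|<1$, and $\chi(x)=0$ otherwise. Let $\xi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $t\le2$ and to $0$ for $t\ge3$. With $a(t,y)=\sqrt{h^2+t^2+y^2}$, define

$$F(t,y)=a-\xi(t)\,\chi\Big(\frac{y-\pi(t)}h\Big)\,(a+1+t).$$

We have $F(0)=-1$ and $F\ge-4$. In the part of the tube with $t\le3$, we have $1\le a+1+t\le8$. Hence $\|\nabla^2F\|=O(N^6)$, and the third derivatives are bounded by $N^{O(1)}$.

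**Lemma A.5.** *For large $N$, every $\frac15$-stationary point $(t,y)$ of $F$ satisfies $|y-y_N|<h$.*

To each grid point $v\in h\mathbb Z^2\cap([0,4]\times[-1,1])$ we attach a *label* of $O(\log N)$ bits. It is null if the square $v+[-h,h]^2$ misses the tube. Otherwise it lists the at most three waypoints that determine $\pi$ over that square. The label determines $F$ on the square. Outside $[1,3]\times[-\frac12,\frac12]$, the function $F$ equals the known function $F_0$ obtained when all waypoints are zero.

**Lemma A.6.** *A randomized algorithm that reads at most $N/4$ labels outputs a number within $2h$ of $y_N$ with probability $O(1/N)$.*

**Proof of Theorem 4.7.** (a) Extend $F$ to $\mathbb R^d$ by ignoring the other coordinates, and take $N=\Theta(L^{1/6})$. One label suffices to answer a query for a value and a gradient. The lower bound thus follows from Lemmas A.5 and A.6. For the upper bound, apply Theorem 4.5 with $\kappa=\zeta=0$, $D=1$, $k=2\log(1+L)$ and $p=1/3$.

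(b) We use the lifting theorem of Chattopadhyay et al. (2019). Take any search problem on $m$ input bits. Replace each bit by the inner product modulo $2$ of two strings of length $C\log m$, one held by each of two parties. The theorem states that the bounded-error public-coin communication complexity of the new problem is at least a constant times the bounded-error randomized query complexity of the original one, less an additive constant.

Our search problem takes all labels as input and asks for a multiple of $h$ within $2h$ of $y_N$. Any answer is valid if the labels do not come from a path. After lifting, party $i\in\{1,2\}$ holds a string $x_v^i\in\{0,1\}^\ell$ for each $v$, with $\ell=O(\log^2N)$. The label of $v$ is a known function of $(x_v^1,x_v^2)$. By Lemma A.6, the lifted problem needs $\Omega(N)$ bits. We reduce it to federated optimization.

*Private maps.* Color each $v$ by $v/h$ modulo $5$. Squares $v+[-2h,2h]^2$ of the same color are disjoint. So party $i$ can build a smooth, compactly supported map $A_i:\mathbb R^2\to(\mathbb R^\ell)^{25}$ whose block for the color of $v$ equals $x_v^i$ on $v+[-h,h]^2$.

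*A public function.* Let $\Phi_v(u;x^1,x^2)$ be the function on the square of $v$ prescribed by the label that $(x^1,x^2)$ encodes. It is $a(u)$ for a null or malformed label. Let $\eta_v$ be translates of one bump that form a smooth partition of unity subordinate to these squares. Let $\varrho$ be a smooth bump on $\mathbb R^\ell$, equal to $1$ within distance $1/4$ of the origin and to $0$ beyond distance $1/2$. For $q_1,q_2\in(\mathbb R^\ell)^{25}$, write $q_i^v$ for the block of the color of $v$, and set

$$\Psi(u,q_1,q_2)=F_0(u)+\sum_v\eta_v(u)\sum_{x^1,x^2\in\{0,1\}^\ell}\varrho(q_1^v-x^1)\,\varrho(q_2^v-x^2)\,\big[\Phi_v(u;x^1,x^2)-F_0(u)\big].$$

If the labels come from a path, then $\Psi=F(u)$ whenever both $\|q_i-A_i(u)\|<1/4$. The derivatives of $\Psi$ and $A_i$ of orders one to three are bounded by $N^{O(1)}$.

*The losses.* Let $\lambda=5(1+\sup\|\nabla\Psi\|)$, and give client $i$ the loss

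$$f_i(u,q_1,q_2)=\Psi(u,q_1,q_2)+2\lambda\sqrt{1+\|q_i-A_i(u)\|^2}.$$

Let $\bar F=(f_1+f_2)/2$, and suppose that $\|\nabla\bar F\|\le\varepsilon\le1$ at some point. Put $\delta_i=\|q_i-A_i(u)\|$. The derivative in $q_i$ gives $\delta_i/\sqrt{1+\delta_i^2}\le1/5$, so $\delta_i<1/4$. Thus $\Psi=F(u)$ near this point, and the chain rule gives

$$\nabla F(u)=\nabla_u\bar F+A_1'(u)^\top\nabla_{q_1}\bar F+A_2'(u)^\top\nabla_{q_2}\bar F .$$

For a suitable $\varepsilon=N^{-O(1)}$, this has norm at most $1/5$. By Lemma A.5, rounding the second coordinate of $u$ then solves the lifted problem. The two parties can simulate the federator using public coins, so every federated protocol needs $\Omega(N)$ bits.

The dimension is $d=2+50\ell$. The quantities $L$, $L_2$, $\zeta$ and the gap $\Delta$ at the origin are at most $N^{O(1)}$. Choose $D\ge2L$ so that $Q=\Delta D/\varepsilon^2$ is a fixed power of $N$. Then Assumptions 4.3 and 4.4 hold with $k=d=O(\log^2Q)$, and the claim follows. ∎

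**Proof of Lemma A.5.** Outside the tube, $\nabla F=\nabla a$ and $t^2+y^2\ge h^2$, so $\|\nabla F\|\ge1/\sqrt2$. It remains to exclude points of the tube with $t\le2$. There,

$$\partial_yF=(1-\chi)\,\partial_ya-\frac{\chi'}h\,(a+1+t),\qquad\partial_tF+\pi'\partial_yF=(1-\chi)(\partial_ta+\pi'\partial_ya)-\chi .$$

The second expression has absolute value at most $\sqrt2\,\|\nabla F\|$. There are four cases.

- If $0.1\le\chi\le0.9$, then $|\chi'|$ is bounded below by a positive constant, so $|\partial_yF|\ge1$ for large $N$.
- If $\chi>0.9$, the second expression is at most $0.1\sqrt2-0.9<-0.7$.
- If $\chi<0.1$ and $t\ge1$, then $\partial_ta\ge0.9$ and $|\partial_ya|\le0.1$. The second expression exceeds $0.6$.
- If $\chi<0.1$ and $t<1$, then $\pi=0$ and $|y|\ge h/2$. The two terms of $\partial_yF$ both have the sign of $y$. So $\|\nabla F\|\ge(1-\chi)\|\nabla a\|-\chi\ge0.9/\sqrt5-0.1>0.3$.

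In every case $\|\nabla F\|>1/5$. ∎

**Proof of Lemma A.6.** Run the algorithm against a modified oracle. If the $m$-th read is at $v=(t,y)$, the oracle returns the true label when $t\le1+(3m-1)/N$, and null otherwise. The $m$-th answer then depends only on $y_1,\dots,y_{3m}$ and the algorithm's coins. So the $m$-th read depends only on $y_1,\dots,y_{3m-3}$ and the coins.

The answer can be wrong only if $t>1+(3m-1)/N$ and $|y-\pi(t)|\le3h$. For such $t$, the value $\pi(t)$ is a convex combination of at most two waypoints, both independent of the read. One of them has weight at least $1/2$. At most $13$ of its $M$ values put $\pi(t)$ within $3h$ of $y$.

The modified and true runs therefore agree except with probability $13N/(4M)$. In the modified run the output is independent of $y_N$, so it succeeds with probability at most $5/M$. The sum of these two bounds is $O(1/N)$. ∎
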